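# EXISTENCE OF CONSERVATIVE GLOBAL APPROXIMATIONS IN RECURSIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Keywords:** Recursive estimation, model approximation, exponential family, variance function, polytope, log-linear model.

## Abstract

Bayesian estimation becomes recursive when the sampling distributions are projected onto an exponential family. The projection is conservative if it never overstates the relative entropy carried by the stored statistic. The paper determines when this can be arranged for every model. The statistic is assumed to have a compact range, the family is supported on the convex hull $K$ of that range, and its log-likelihood is multiplied by a constant discount. The best discount is one if $K$ is a simplex, lies in $(0,1/2]$ if $K$ is any other polytope, and is zero otherwise. For a polytope, one finitely supported family serves all models, although it may need support points that the data never take. The finite supports that work are characterized. For marginal tables of discrete variables, a family on the original sample space works if and only if the tables form a decomposable class. The best discount is then the reciprocal of the number of tables.

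## 1 Introduction

A recursive estimator keeps a few numbers in place of the data. Outside exponential families this requires approximation, and errors committed at successive steps may add up until the estimator is confident of a wrong answer.

Kulhavý [1] proposed to make the approximation once, before any data arrive. Each sampling distribution is replaced by the member of an exponential family that has the same mean of the stored statistic. The origin of the family is to be chosen so that the approximate relative entropy never exceeds the true one. He gave a covariance condition that is sufficient for this, and found suitable origins in examples.

The scheme rests on a question that [1] leaves open: *does a suitable origin exist?* For a bounded scalar statistic it does, by Hoeffding's comparison with a two-point distribution [2]. In two dimensions it can fail to exist for a model with only two members (Section 7.1). One is therefore led to multiply the approximate log-likelihood by a discount $\eta>0$, and to ask whether some discount suffices for all models.

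The paper answers this question for every statistic with a compact range, when the origin may be placed anywhere on the convex hull $K$ of the range. A positive discount suffices exactly when $K$ is a polytope, and a discount above $1/2$ exactly when $K$ is a simplex (Theorem 4). For a polytope we construct one finitely supported origin that serves all models. Its guarantee extends to dependent data with correctly specified conditional means (Theorem 1).

The obvious origins, those placed on a finite sample space itself, can fail. We characterize when they do (Theorem 2) and find the power law by which the discount then deteriorates (Theorem 3). For hierarchical log-linear families the criterion reduces to decomposability, and the best discount can be computed exactly (Theorem 5).

The analytic conditions we start from are known. The exponential inequality in Lemma 1 is the central condition of van Erven et al. [3]. Its relation to covariances appears in [1], in work on learning rates for misspecified Bayesian inference [4], and in work on e-values [5]. These results assume a comparison of covariances or restrict the distributions and parameters involved. Here the comparison must hold for all distributions, up to the boundary of $K$. Matúš [6] describes the variance function of a finitely supported family along segments that approach the boundary. Straszak and Vishnoi [7] bound the change of a maximum entropy distribution in total variation when its mean is perturbed. Our question concerns Lipschitz continuity of moment matching in relative entropy, and we know of no earlier characterization of it.

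## 2 Data Compression

Let $X_1,X_2,\ldots$ be independent with a common distribution $S_\theta$, where $\theta$ ranges over a finite set $\mathcal T$ with a positive prior $P$. The estimator stores only

$$
\bar h=\frac1k\sum_{j=1}^k h(x_j)\in\mathbb R^n . \tag{1}
$$

Everything below depends on the data through $h$ alone, so we identify $x$ with $h(x)$. The sample space $\mathcal X$ is then a subset of $\mathbb R^n$, $n\ge1$. We assume throughout that it is compact and that its convex hull $K$ has a nonempty interior $K^\circ$.

For a distribution $S$ on $K$, let $\hat h(S)$ be its mean, $\mathrm{Cov}_S$ its covariance matrix, and

$$
\Lambda_S(u)=\log \mathrm E_S\exp\bigl(u'(X-\hat h(S))\bigr).
$$

We call $S$ *regular* if its support is $\mathcal X$. For finite $\mathcal X$ this means that $S$ is positive on $\mathcal X$. A *model* is a finite family of regular distributions.

Let $\mathcal R_{\bar h}$ be the set of distributions on $K$ with mean $\bar h$. The evidence that $\bar h$ carries against $S$ is measured by its large deviation rate

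$$
D(\mathcal R_{\bar h}\|S)=\min_{R\in\mathcal R_{\bar h}}D(R\|S)
=\sup_u\bigl[u'(\bar h-\hat h(S))-\Lambda_S(u)\bigr], \tag{2}
$$

where $D(R\|S)$ is the relative entropy. The second equality is the usual convex duality.

One operation will be used repeatedly. By Carathéodory's theorem and measurable selection, there is a Markov kernel that sends each $y\in K$ to a distribution on $\mathcal X$ with mean $y$. We call its application *spreading*. When $K$ is a polytope, we spread onto its vertices. Spreading preserves means and cannot decrease $\mathrm{Cov}_S$ or $\Lambda_S$. Applied to two distributions, it cannot increase their relative entropy.

## 3 Global Approximation of Model

### 3.1 The Approximating Family

An *origin* is a distribution $O$ on $K$ whose support has convex hull $K$. It generates the family

$$
W_\lambda(dx)=\exp\bigl(\lambda'x-\psi(\lambda)\bigr)\,O(dx),\qquad\lambda\in\mathbb R^n . \tag{3}
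$$

We recall some standard facts [8, Chapter 9]. The mean of $W_\lambda$ is a diffeomorphism from $\mathbb R^n$ onto $K^\circ$. We write $\lambda(\hat h)$ for its inverse, $W_{\hat h}$ for the member with mean $\hat h$, and $V(\hat h)$ for the covariance of that member. The convex conjugate $\phi$ of $\psi$ has Hessian $V^{-1}$ on $K^\circ$. By (2),

$$
D_O(\bar h\|\hat h):=D(\mathcal R_{\bar h}\|W_{\hat h})
=\phi(\bar h)-\lambda'(\hat h)\,\bar h+\psi(\lambda(\hat h)). \tag{4}
$$

For $\bar h\in K^\circ$ this equals $D(W_{\bar h}\|W_{\hat h})$.

### 3.2 Discounted Estimation

Put $\lambda_\theta=\lambda(\hat h(S_\theta))$. For a discount $\eta>0$, the approximate posterior is

$$
\hat P_k(\theta)\propto P(\theta)\exp\bigl(\eta k\,[\lambda_\theta'\bar h-\psi(\lambda_\theta)]\bigr). \tag{5}
$$

Let $S$ have its mean in $K^\circ$. We say that $O$ is *$\eta$-conservative* for $S$ if

$$
\eta\,D_O(\bar h\|\hat h(S))\le D(\mathcal R_{\bar h}\|S)\qquad\text{for all }\bar h\in K. \tag{6}
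$$

It is $\eta$-conservative for a model if (6) holds for each member. The requirement of [1] is the case $\eta=1$ with $O$ supported on $\mathcal X$.

The *best discount* $\eta^*$ is the supremum of those $\eta$ for which every model has an $\eta$-conservative origin. It is zero if there is no such $\eta$. In this definition the origin may depend on the model.

### 3.3 Universal Origins

We call $O$ *$\eta$-universal* if (6) holds for every $S$ on $\mathcal X$ with mean in $K^\circ$. By spreading, it then holds for every such $S$ on $K$, so the notion depends on $K$ only.

The largest conservative bound that uses nothing about $S$ but its mean is

$$
D^*(\bar h\|\hat h)=\min\{D(R\|S):\ \hat h(R)=\bar h,\ \hat h(S)=\hat h\}. \tag{7}
$$

The minimum is the same over distributions on $\mathcal X$ and on $K$. By weak compactness, $D^*$ is lower semicontinuous on $K\times K$. Since $D^*\le D_O$ always holds, $O$ is $\eta$-universal exactly when

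$$
\eta\,D^*\le\eta\,D_O\le D^*\qquad\text{on }K\times K^\circ . \tag{8}
$$

In particular $\eta\le1$. A universal origin is thus conservative and retains at least the fraction $\eta$ of the best possible bound. Another reading of (8) is that moment matching expands relative entropy by a factor of at most $1/\eta$.

## 4 Key Properties of Approximation

### 4.1 Covariance Condition

Part (b) of the next lemma is a discounted form of [1, Theorem 2]; see also [5]. We include a direct proof. Matrix inequalities are meant in the positive semidefinite order.

**Lemma 1:** (a) Let $\hat h=\hat h(S)\in K^\circ$. Then (6) is equivalent to

$$
\Lambda_S(\eta u)\le\eta\,\Lambda_{W_{\hat h}}(u)\qquad\text{for all }u\in\mathbb R^n, \tag{9}
$$

and it implies

$$
\eta\,\mathrm{Cov}_S\le V(\hat h(S)). \tag{10}
$$

(b) If (10) holds for every regular $S$, then $O$ is $\eta$-universal.

**Proof:** By (2), the inequalities (6) and (9) are convex conjugates of each other. Expanding (9) at $u=0$ gives (10).

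For (b), first let $S$ be regular. The Hessian of $D(\mathcal R_{\bar h}\|S)$ at $\bar h\in K^\circ$ is the inverse covariance of the exponential tilt of $S$ with mean $\bar h$. This tilt is regular, so the Hessian is at least $\eta V^{-1}(\bar h)$. The right side of (6) minus the left side is therefore convex on $K^\circ$. It vanishes together with its gradient at $\hat h(S)$, so it is nonnegative on $K^\circ$.

Now take any $R,S$ on $\mathcal X$ with $\hat h(S)\in K^\circ$. Choose a regular $S_0$ with the same mean as $S$, and put $R_s=(1-s)R+sS_0$ and $S_s=(1-s)S+sS_0$. The preceding case and convexity give

$$
\eta D_O(\hat h(R_s)\|\hat h(S))\le D(R_s\|S_s)\le D(R\|S).
$$

Let $s\downarrow0$ and use the lower semicontinuity of $\phi$. ∎

### 4.2 One Origin for All Models

Adapting the origin to the model does not improve the worst-case discount.

**Lemma 2:** Let $B\subset K$ be closed. If every model has an $\eta$-conservative origin supported in $B$, then some origin supported in $B$ is $\eta$-universal.

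**Proof:** Let $S_1,S_2,\ldots$ be weakly dense among the regular distributions, and let $O_j$ serve the first $j$ of them. Tilting an origin does not change its family, so we may assume $\hat h(O_j)=\hat h(S_1)$. Along a subsequence, $O_j$ converges weakly to a distribution $O$ on $B$. The functions $\psi_j$ then converge to $\psi$ locally uniformly, together with their derivatives.

By (9), $\Lambda_{S_1}(\eta u)\le\eta\Lambda_O(u)$. Letting $u$ tend to infinity along rays shows that the convex hull of the support of $O$ contains $K$. Hence $O$ is an origin.

For $\hat h\in K^\circ$, the point $\lambda_j(\hat h)$ minimizes the convex function $\psi_j(\lambda)-\lambda'\hat h$, whose limit has a unique minimizer. Therefore $\lambda_j(\hat h)\to\lambda(\hat h)$ and $V_j(\hat h)\to V(\hat h)$. So $O$ satisfies (10) for every $S_i$, and by continuity for every regular $S$. Lemma 1 applies. ∎

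### 4.3 Dependent Data

Let $Z_j$ be a regressor with finitely many values that is determined by the history before $X_j$. It may contain delayed outputs and feedback inputs. Suppose that the model specifies only conditional means $\hat h(\theta,z)\in K^\circ$. Put $\lambda_{\theta,z}=\lambda(\hat h(\theta,z))$ and replace (5) by

$$
\hat P_k(\theta)\propto P(\theta)\exp\Bigl(\eta\sum_{j=1}^k\bigl[\lambda_{\theta,Z_j}'X_j-\psi(\lambda_{\theta,Z_j})\bigr]\Bigr).
$$

This requires one count and one vector sum for each regressor value.

**Theorem 1:** Let $O$ be $\eta$-universal, and let the conditional mean of each $X_j$ given the history be $\hat h(\theta_0,Z_j)$. Then for every $\delta>0$,

$$
\Pr\{\hat P_k(\theta_0)\le\delta P(\theta_0)\text{ for some }k\}\le\delta .
$$

Moreover, almost surely for each $\theta$,

$$
\log\frac{\hat P_k(\theta)}{\hat P_k(\theta_0)}
\le-\eta\sum_{j=1}^kD^*\bigl(\hat h(\theta_0,Z_j)\,\|\,\hat h(\theta,Z_j)\bigr)+o(k).
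$$

**Proof:** Apply (9) to the conditional distribution of $X_j$, with $u=\lambda_{\theta,Z_j}-\lambda_{\theta_0,Z_j}$. It shows that $\hat P_k(\theta)/\hat P_k(\theta_0)$ is a supermartingale. Summing over $\theta$, we find that $P(\theta_0)/\hat P_k(\theta_0)$ is a nonnegative supermartingale starting at one. Ville's maximal inequality gives the first claim, as in the prior–posterior ratio argument of [9].

The increments of the log ratio are bounded. Their conditional means are $-\eta D_O(\hat h(\theta_0,Z_j)\|\hat h(\theta,Z_j))$. The second claim follows from the martingale strong law and $D_O\ge D^*$. ∎

## 5 Origins with a Finite Support

In this section $O$ has a finite support $B$, so $K$ is a polytope. We count $K$ among its own faces. For each nonempty proper face $F$, fix an affine function $s_F$ that vanishes on $F$ and is positive on $K\setminus F$. The letters $c,C$ denote positive constants that depend on $O$ only and may change from line to line.

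### 5.1 Two Levels of a Point

A *section* of $B$ is a nonempty set $\{b\in B:\ell(b)\le t\}$ with $\ell$ affine. We call $B$ *face-spanning* if the affine hull of every section is the affine hull of a face of $K$.

Given $\lambda$, put $\ell(b)=\max_{a\in B}\lambda'a-\lambda'b$. Then

$$
c\,e^{-\ell(b)}\le W_\lambda(b)\le C\,e^{-\ell(b)} . \tag{11}
$$

For $t\ge0$ let $B_t=\{b\in B:\ell(b)\le t\}$. Let $L_t$ be its affine hull and $F_t$ the smallest face containing it. Define

$$
\alpha(b)=\min\{t\ge0:b\in L_t\},\qquad
\sigma(b)=\min\{t\ge0:b\in F_t\},\qquad
\Delta(\lambda)=\max_{b\in B}\,[\alpha(b)-\sigma(b)].
$$

Since $L_t\cap K\subset F_t$, we have $\sigma\le\alpha\le\ell$. Each level is a minimum, over a fixed collection of subsets $E\subset B$, of $\max_E\ell$. Hence both levels are continuous and positively homogeneous in $\lambda$.

The function $\Delta$ vanishes identically if and only if $B$ is face-spanning. Indeed, $L_t$ differs from the affine hull of $F_t$ exactly when some point of $B\cap F_t$ lies outside $L_t$.

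**Lemma 3:** Let $\kappa(\lambda)$ be the least number such that $\mathrm{Cov}_S\le\kappa(\lambda)\,\mathrm{Cov}_{W_\lambda}$ for all $S$ on $K$ with the same mean as $W_\lambda$. Then

$$
c\,e^{\Delta(\lambda)}\le\kappa(\lambda)\le C\,e^{\Delta(\lambda)} .
$$

**Proof:** Write $W=W_\lambda$ and fix $b_0\in B$ with $\ell(b_0)=0$. All auxiliary objects below are determined by points and subsets of $B$. They can therefore be taken from finite lists independent of $\lambda$.

*Upper bound.* By spreading, we may assume that $S$ lives on $B$. If $0\le t<\sigma(b)$, then $b\notin F_t$. Equality of means and (11) give

$$
c\,S(b)\le\mathrm E_S\,s_{F_t}=\mathrm E_W\,s_{F_t}\le Ce^{-t}.
$$

Letting $t\uparrow\sigma(b)$, we obtain

$$
S(b)\le Ce^{-\sigma(b)}, \tag{12}
$$

which is trivial when $\sigma(b)=0$.

Let $f$ be affine with $f(b_0)=0$. Then $\mathrm{Var}_Wf\ge W(b_0)\sum_aW(a)f^2(a)$. Each $b$ is an affine combination of points of $B_{\alpha(b)}$ with bounded coefficients, so (11) gives $f^2(b)\le Ce^{\alpha(b)}\mathrm{Var}_Wf$. Together with (12),

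$$
\mathrm{Var}_Sf\le\sum_bS(b)f^2(b)\le Ce^{\Delta(\lambda)}\,\mathrm{Var}_Wf .
$$

*Lower bound.* For nonempty $E\subset B$, let $U_E$ be uniform on $E$. Its mean lies in the relative interior of the smallest face $F$ containing $E$. Hence some distribution $Q_E$ with support exactly $B\cap F$ has the same mean. Put

$$
S^\lambda=W+c_0\sum_te^{-t}\,(Q_{B_t}-U_{B_t}),
$$

where $t$ runs over the distinct values of $\ell$ on $B$. By (11), a small constant $c_0$ ensures $c_0\sum_te^{-t}U_{B_t}\le W$. Then $S^\lambda$ is a distribution with the same mean as $W$, and

$$
S^\lambda(b)\ge c\,e^{-\sigma(b)}\qquad\text{for all }b\in B. \tag{13}
$$

If $\Delta(\lambda)=0$, the bound follows from $\kappa\ge1$. Otherwise let $b$ attain $\Delta(\lambda)$. Choose an affine $f$ with $f(b)=1$ that vanishes at all $a\in B$ with $\ell(a)<\alpha(b)$. Then

$$
\mathrm{Var}_Wf\le Ce^{-\alpha(b)},\qquad
\mathrm{Var}_{S^\lambda}f\ge S^\lambda(b_0)\,S^\lambda(b)\ge c\,e^{-\sigma(b)} . \tag{14}
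$$

The ratio of these variances is at least $c\,e^{\Delta(\lambda)}$. ∎

**Theorem 2:** An origin with a finite support $B$ is $\eta$-universal for some $\eta>0$ if and only if $B$ is face-spanning. In particular, this property does not depend on the weights of the origin.

**Proof:** By Lemma 1, $O$ is $\eta$-universal exactly when $\kappa(\lambda)\le1/\eta$ for all $\lambda$. By Lemma 3 and homogeneity, $\kappa$ is bounded exactly when $\Delta$ vanishes identically. ∎

### 5.2 The Cost of an Unsuitable Support

Put

$$
\tau(\lambda)=\max_b\sigma(b),\qquad \beta=\max\{\Delta(\lambda):\tau(\lambda)\le1\}.
$$

The distribution $Q_{B_\tau}$ is positive on all of $B$, and the mean of $\ell$ under it is at most $\tau$. Hence $\max_B\ell\le C\tau$. The set $\{\tau\le1\}$ is therefore compact, and the maximum defining $\beta$ is attained. We have $\Delta\le\beta\tau$, and $\beta=0$ exactly when $B$ is face-spanning.

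**Theorem 3:** Let $\mathcal X$ be finite and let $O$ be a fixed origin with support $B=\mathcal X$. Let $\eta(\varepsilon)$ be the largest discount for which $O$ is conservative for all $S$ with $\min_xS(x)\ge\varepsilon$. For all sufficiently small $\varepsilon>0$,

$$
\frac{c\,\varepsilon^{\beta}}{\log(1/\varepsilon)}\le\eta(\varepsilon)\le C\,\varepsilon^\beta .
$$

**Proof:** If $\beta=0$, the upper bound follows by taking $S=O$. Otherwise let $\lambda_*$ attain $\beta$, and put $\lambda=r\lambda_*$ with $r=\log(c/\varepsilon)$ and $c$ from (13). Then $S^\lambda\ge\varepsilon$, and (10) and (14) give $\eta(\varepsilon)\le Ce^{-\beta r}$.

For the lower bound, let $S\ge\varepsilon$, and let $W=W_\lambda$ have the same mean. By (12), $\tau(\lambda)\le\log(C/\varepsilon)$. Consequently

$$
M:=e^{\Delta(\lambda)}\le C\varepsilon^{-\beta},\qquad
\log\bigl(1/\min_bW(b)\bigr)\le C\log(1/\varepsilon).
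$$

Take any $R$ on $B$, with mean $\bar h$. We construct a distribution with that mean close to $W$. Put $\nu=R-S$ and $w_b=e^{-\alpha(b)}$, and write $H^2(R,S)=\sum_b(\sqrt{R(b)}-\sqrt{S(b)})^2$. We have

$$
D(R\|S)\ge H^2(R,S)\ge\sum_b\frac{\nu_b^2}{4S(b)+2|\nu_b|},
$$

and $S(b)\le CMw_b$ by (12). Hence

$$
\sum_b\frac{\nu_b^2}{w_b+|\nu_b|}\le CM\,D(R\|S). \tag{15}
$$

Let $z_b$ be a bounded signed measure on $B_{\alpha(b)}$ with total mass one and mean $b$. Let $b_0$ be as in Lemma 3. Put $E=\{b:|\nu_b|\le c_1w_b\}$ and

$$
R_1=W+\sum_{b\in E}\nu_b\,(z_b-\delta_{b_0}).
$$

On $B_{\alpha(b)}$ we have $W\ge cw_b$. Thus, for a small constant $c_1$, the measure $R_1$ is a distribution and

$$
H^2(R_1,W)\le\sum_a\frac{(R_1(a)-W(a))^2}{W(a)}\le C\sum_{b\in E}\frac{\nu_b^2}{w_b}.
$$

The mean of $R_1$ differs from $\bar h$ by $\sum_{b\notin E}\nu_b(b-b_0)$. Hoffman's theorem [10] bounds the distance to the solution set of a feasible system of linear inequalities by a constant times the violation, with a constant independent of the right-hand side. It gives a distribution $R_2$ on $B$ with mean $\bar h$ and

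$$
H^2(R_2,R_1)\le\|R_2-R_1\|_1\le C\sum_{b\notin E}|\nu_b| .
$$

By (15) and the triangle inequality for $H$, we get $H^2(R_2,W)\le CM\,D(R\|S)$. Finally, the elementary inequality $y\log y-y+1\le C(1+\log^+y)(\sqrt y-1)^2$ yields

$$
D_O(\bar h\|\hat h(S))\le D(R_2\|W)\le C\varepsilon^{-\beta}\log(1/\varepsilon)\,D(R\|S).
$$

Minimize over $R$ with mean $\bar h$. ∎

## 6 Construction of Approximating Family

### 6.1 Location of the Origin

An unsuitable support can always be repaired by adding points, without changing $K$ or the stored statistic. We cut off the faces of $K$ in order of increasing dimension and keep the vertices created at every stage. Successive truncation is classical, being dual to the stellar subdivisions of [11]. What we need is the following property of its vertices.

**Lemma 4:** For every finite subset $E$ of a polytope $K$, there is a finite face-spanning set $B\supset E$ with convex hull $K$.

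**Proof:** *Construction.* Add an interior point of $K$ to $E$. We build polytopes $K=K_0\supset K_1\supset\dots\supset K_n$ such that $K_i$ meets no face of $K$ of dimension less than $i$. Unless stated otherwise, a face means a face of $K$.

Given $K_i$ with $i<n$, put $N_F=K_i\cap\{s_F\le\delta_i\}$ for each $i$-dimensional face $F$. Choose $\delta_i>0$ so small that

1. these sets $N_F$ are pairwise disjoint;
2. $N_F$ meets no face that does not contain $F$;
3. $N_F$ contains no point of $E\setminus F$.

This is possible by compactness. As $\delta_i\downarrow0$, the set $N_F$ decreases to $K_i\cap F$. If a face $G$ does not contain $F$, then $F\cap G$ has dimension less than $i$ and so misses $K_i$. Define

$$
K_{i+1}=K_i\cap\bigcap_{\dim F=i}\{s_F\ge\delta_i\}.
$$

By property 3, a point of $E$ in the relative interior of an $i$-face belongs to $K_i$. In particular $K_n$ is nonempty.

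By property 1, at most one cut from each stage is tight at any point of $K_i$. Thus at most $i$ cuts are tight there. If the point lies in the relative interior of a face of dimension greater than $i$, it can move both ways along some line within $K_i$. Every vertex of $K_i$ therefore lies in the relative interior of a face of dimension exactly $i$.

Let $B^i$ consist of the vertices of $K_i$ and the points of $E$ in relative interiors of $i$-faces. Put $B=B^0\cup\dots\cup B^n$.

*Verification.* Consider a section $B\cap\{\ell\le t\}$. Perturbing $t$ and $\ell$ without changing the section, we may assume that $\ell$ is injective on $B$. Let $p_i$ be the vertex of $K_i$ that minimizes $\ell$, and let $G_i$ be the $i$-face containing it. Then $\ell(p_0)<\dots<\ell(p_n)$. Let $i$ be the largest index with $\ell(p_i)\le t$. We claim that the section lies in $G_i$.

This is trivial for $i=n$, so let $i<n$. The convex set $K_i\cap\{\ell\le t\}$ misses $K_{i+1}$. It is therefore covered by the disjoint closed sets $N_F$ with $\dim F=i$. Being connected and containing $p_i$, it lies in $N_{G_i}$. Hence the section contains no point of $B^j$ with $j>i$, and its points in $B^i$ lie in $G_i$.

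We continue by downward induction on $j<i$. Let $q\in B^j$ satisfy $\ell(q)\le t$, and let $F$ be the $j$-face containing $q$. The segment from $q$ to $p_i$ lies in $K_j\cap\{\ell\le t\}$. Along it, $s_F$ goes from zero to at least $\delta_j$. The point where $s_F=\delta_j$ belongs to $K_{j+1}$ by property 1.

The set $K_{j+1}\cap\{s_F=\delta_j\}$ is a face of $K_{j+1}$, so it has a vertex $q_1\in B^{j+1}$ with $\ell(q_1)\le t$. By induction $q_1\in G_i$. Since also $q_1\in N_F$, property 2 gives $F\subset G_i$. Thus $q\in G_i$, and the claim is proved.

Applied with $t=\ell(p_j)$, the claim gives $p_0,\dots,p_j\in G_j$. On the other hand, $p_{j+1}$ lies outside the affine hull of $G_j$. So $p_0,\dots,p_i$ are affinely independent. They belong to the section, which therefore spans the affine hull of $G_i$. ∎

### 6.2 Infinitely Many Extreme Points

The next obstruction applies to any approximation that depends on $S$ through its mean and has a log-likelihood affine in the statistic. It thus covers families supported outside $K$ as well.

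**Lemma 5:** Let $\hat D(\bar h,\hat h)=f(\bar h)+g'(\hat h)\,\bar h+g_0(\hat h)$, with arbitrary finite functions $f,g,g_0$ on $K^\circ$. Suppose that $\eta D^*\le\hat D\le D^*$ on $K^\circ\times K^\circ$ for some $\eta>0$. If $K$ contains a ball of radius $r$, then any two distinct extreme points $v,w$ of $K$ satisfy

$$
\eta\log2\le\log\Bigl(1+\frac{|v-w|}{2r}\Bigr). \tag{16}
$$

In particular, $K$ is a polytope.

**Proof:** Let $x\ne y$ lie in $K^\circ$, with midpoint $z$. The quantity

$$
J=\hat D(x,m)+\hat D(y,m)-2\hat D(z,m)
$$

does not depend on $m$. Taking $m=z$ gives $J\ge\eta\,[D^*(x\|z)+D^*(y\|z)]$.

Now let $o$ be the centre of the ball, put $\rho=|x-y|/(2r)$, and take $m=(z+\rho o)/(1+\rho)$. Then $m=(x+\rho x_1)/(1+\rho)$, where $x_1=o+(z-x)/\rho\in K$. Choose $R$ with mean $x$ and $Q$ with mean $x_1$. Comparing $R$ with $(R+\rho Q)/(1+\rho)$ gives $D^*(x\|m)\le\log(1+\rho)$. The same holds for $y$, so $J\le2\log(1+\rho)$.

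Let $x\to v$ and $y\to w$. By lower semicontinuity and symmetry, it remains to show that $D^*(v\|z)\ge\log2$ for $z=(v+w)/2$. The only distribution with mean $v$ is the point mass at $v$. A distribution with mean $z$ gives $v$ a mass of at most $1/2$. Otherwise its remaining part would have a mean beyond $w$ on the line through $v$ and $w$, and $w$ would not be extreme. This proves (16).

The extreme points are thus uniformly separated, so there are finitely many. ∎

### 6.3 Passage to a Vertex Figure

A *vertex figure* of a polytope is a bounded cross-section of its tangent cone at a vertex. We regard it as a polytope in its own hyperplane.

**Lemma 6:** Let $K$ be a polytope of dimension $n\ge2$ with an $\eta$-universal origin $O$, not necessarily of finite support. Then at each vertex of $K$, some vertex figure has an $\eta$-universal origin.

**Proof:** Place the vertex at $0$, and let $\Gamma$ be the cone generated by $K$. Let $s$ be linear and positive on $K\setminus\{0\}$, with least value $a$ over the other vertices.

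*The vertex is isolated in the support of $O$.* Let $m(r)$ be the mean of $s$ under the tilt of $O$ by $e^{-rs}$. It tends to zero as $r\to\infty$. Spreading this tilt gives $s$ a variance of at least $am-m^2$, so (10) yields $-dm/dr\ge\eta(am-m^2)$. Thus $m(r)$ decays exponentially. Since $m(r)\ge\int se^{-rs}dO$, the set $\{0<s<a_1\}$ has $O$-measure zero for some $a_1>0$. The rest of the support, call it $Y$, is therefore compact.

*A limiting distribution.* Fix $p\in K^\circ$ and let $W_{\lambda_j}$ have mean $p/j$. Then $|\lambda_j|\to\infty$ and $W_{\lambda_j}(Y)\to0$. Along a subsequence, $\lambda_j/|\lambda_j|$ converges to a unit vector $l$, and the conditional distributions $W_{\lambda_j}(\cdot\mid Y)$ converge weakly to some $Q$. This $Q$ is concentrated on the hyperplane $\Pi=\{x:l'x=\max_{y\in Y}l'y\}$. Its mean is a positive multiple of $p$.

Let $Q_u$ be the tilt of $Q$ by $e^{u'x}$, and $p_u$ its mean. Since $Q_u$ dominates a positive multiple of $Q$, the point $p_u$ is interior to $\Gamma$. We claim that every finite measure $\mu$ on $K$ with $\int x\,d\mu=p_u$ satisfies

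$$
\eta\int xx'\,d\mu\le\int xx'\,dQ_u . \tag{17}
$$

Indeed, $W_{\lambda_j+u}$ gives $Y$ a mass $w_j\to0$. Its conditional distribution on $Y$ tends to $Q_u$, and the conditional mean $q_j$ tends to $p_u$. Fix $\delta\in(0,1)$. For large $j$, the vector $q_j-(1-\delta)p_u$ lies in $\Gamma$, and it is the first moment of a measure $\nu_j$ on $K$ of bounded mass. Complete $w_j[(1-\delta)\mu+\nu_j]$ to a distribution by an atom at $0$. This distribution has the same mean as $W_{\lambda_j+u}$. Apply (10) and divide by $w_j$. The squared means are of order $w_j^2$, so letting $j\to\infty$ and then $\delta\downarrow0$ gives (17).

*The support of the limit.* For $p_u$ near a given interior point of $\Gamma$, we can choose $\mu$ to give every vertex of $K$ a fixed positive mass. The right side of (17) is then uniformly positive definite. In particular, $0\notin\Pi$, and the convex hull $K'$ of the support of $Q$ has dimension $n-1$.

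Suppose that a relative boundary point $q$ of $K'$ were interior to $\Gamma$. Choose a nonzero linear $f$ with $f\ge0$ on $K'$ and $f(q)=0$, and let $p_u\to q$. Then $\int f^2dQ_u\le f(p_u)\max_{K'}f\to0$, a contradiction. The convex set $\Pi\cap\operatorname{int}\Gamma$ thus meets $K'$ but not its relative boundary. Hence $K'=\Pi\cap\Gamma$, which is a vertex figure contained in $K$.

Finally, apply (17) to distributions $\mu$ on $K'$ and to linear functions vanishing at $p_u$. This is (10) for the origin $Q$ on $K'$, and Lemma 1 completes the proof. ∎

### 6.4 The Existence Theorem

**Theorem 4:** Let the range of the statistic be compact, with convex hull $K$ having a nonempty interior. The best discount over origins on $K$ satisfies

$$
\begin{aligned}
\eta^*=1\qquad&\text{if }K\text{ is a simplex},\\
0<\eta^*\le\tfrac12\qquad&\text{if }K\text{ is any other polytope},\\
\eta^*=0\qquad&\text{if }K\text{ is not a polytope}.
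\end{aligned}
$$

For every polytope, a single finitely supported origin satisfies (8) with some $\eta>0$. If $\mathcal X$ is finite, this origin can be chosen positive on $\mathcal X$.

**Proof:** By Lemma 2, only universal origins need to be considered. Lemma 4 and Theorem 2 provide one for every polytope. Lemma 5, applied to $\hat D=\eta D_O$, excludes all other sets.

For a simplex, take $O$ uniform on the vertices. Spreading a regular $S$ gives $W_{\hat h(S)}$, so (10) holds with $\eta=1$. This is Hoeffding's argument [2].

It remains to show that a polytope with an $\eta$-universal origin, $\eta>1/2$, is a simplex. Taking $\bar h$ in (6) to be a vertex $v$ gives

$$
W_{\hat h(S)}(\{v\})\ge S(\{v\})^{1/\eta}.
$$

Suppose that a two-dimensional face has at least four vertices. Then four distinct vertices satisfy $av_1+(1-a)v_2=bv_3+(1-b)v_4$ with $0<a,b<1$. Mix each of these two-point distributions with the same regular distribution, giving the latter weight $\delta$. The mixtures have the same interior mean, so

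$$
1\ge(1-\delta)^{1/\eta}\bigl[a^{1/\eta}+(1-a)^{1/\eta}+b^{1/\eta}+(1-b)^{1/\eta}\bigr]
\ge4\Bigl(\frac{1-\delta}{2}\Bigr)^{1/\eta}.
$$

Letting $\delta\downarrow0$ gives $\eta\le1/2$, a contradiction. Thus all two-dimensional faces are triangles.

Now use induction on $n$, the case $n=1$ being trivial. By Lemma 6 and the induction hypothesis, each vertex has a vertex figure that is a simplex. So each vertex has exactly $n$ edges, and any two of them lie in a two-dimensional face. These faces are triangles, so the $n$ neighbours of a vertex are pairwise adjacent. The resulting $n+1$ vertices have no further edges. Since the graph of a polytope is connected, $K$ is a simplex. ∎

## 7 Illustrative Examples

### 7.1 Two Binary Variables

Let $\mathcal X=\{-1,1\}^2$ and $h(x)=x$. Consider the model $S_\pm(x)=(1\pm\rho x_1x_2)/4$ with $0<\rho<1$. Both members have mean zero, and the variance of $x_1\pm x_2$ under $S_\pm$ is $2(1+\rho)$. Under any single distribution on the square, the variances of $x_1+x_2$ and $x_1-x_2$ sum to at most $4$. By (10), every origin on $K$ requires $\eta\le1/(1+\rho)$. The undiscounted requirement of [1] has no solution for this model.

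### 7.2 One Missing Interaction

Let the data lie in $\{0,1\}^d$, $d\ge3$, and let the statistic record all marginals of $d-1$ variables. Call a point even or odd according to the sum of its coordinates. The affine functions of the statistic are exactly the functions whose sums over the even and the odd points agree.

Fix two odd points $y,z$. Let $\ell$ equal $1$ at the even points, $2^{d-2}$ at $y$ and $z$, and $0$ elsewhere. The section $\{\ell\le1\}$ omits only $y$ and $z$. It lies in no proper face, because a nonnegative affine function that vanishes at all even points is zero. Yet it does not span $\mathbb R^n$, because the affine function $1_{\{y\}}-1_{\{z\}}$ vanishes on it. So $\mathcal X$ is not face-spanning.

The exponent in Theorem 3 is

$$
\beta=2^{d-2}-1 .
$$

The above $\ell$ has $\tau=\sigma(y)=1$ and $\alpha(y)=2^{d-2}$, which gives the lower bound. For the upper bound, note that any set omitting an even and an odd point is the vertex set of a face. So $\alpha(b)>\sigma(b)$ requires $\sigma(b)=\tau$, and $B_\tau$ contains a whole parity class. The sum of $\ell$ over the other class is then at most $2^{d-1}\tau$. At level $2^{d-2}\tau$ at most one point is missing, and the section spans $\mathbb R^n$.

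With five binary variables, the admissible discount for a fixed origin on $\mathcal X$ is thus of order $\varepsilon^7$, up to a logarithm. The origin of Lemma 4 keeps it bounded away from zero.

### 7.3 Marginal Tables

Let an observation consist of $p$ finite-valued variables, each with at least two values. Let $I_1,\dots,I_q$ be nonempty sets of variables that cover all of them, none contained in another. The statistic records the $q$ marginal tables, with redundant coordinates removed. Its affine functions are the sums $\sum_jf_j(x_{I_j})$, and every sample point is a vertex of $K$. The uniform origin generates the usual hierarchical log-linear family.

The class is *decomposable* if it can be ordered so that, for $j>1$, the set $J_j=I_j\cap(I_1\cup\dots\cup I_{j-1})$ lies in one earlier member. Put $J_1=\emptyset$. We use three classical facts [12, Chapters 2 and 4]:

- A class is decomposable exactly when it consists of the maximal cliques of a graph with no chordless cycle of length four or more.
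- Such an ordering can begin with any member.
- For a decomposable class, the member of the log-linear family with the same tables as a positive $S$ is $\hat S=\prod_jS_{I_j}/S_{J_j}$, where subscripts denote marginals.

**Theorem 5:** If the class is decomposable, then $\eta^*=1/q$, and the uniform origin on $\mathcal X$ attains this value. If it is not decomposable, then for every $\eta>0$ some model has no $\eta$-conservative origin on $\mathcal X$.

**Proof:** Let the class be decomposable. For positive $R$ and $S$, the product formula gives

$$
D(\hat R\|\hat S)=\sum_{j=1}^q\bigl[D(R_{I_j}\|S_{I_j})-D(R_{J_j}\|S_{J_j})\bigr]\le q\,D(R\|S).
$$

The mixing argument in Lemma 1 then shows that the uniform origin is $1/q$-universal.

For optimality, choose a nonconstant $\pm1$-valued function $\xi_i$ of each variable. Let $U$ be a positive product distribution under which all $\xi_i$ have mean zero, and put $f_j=\prod_{i\in I_j}\xi_i$.

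A product of two or more distinct $f_j$ is orthogonal under $U$ to all functions of any one $x_{I_l}$. To see this, begin the ordering with $I_l$. The last set occurring in the product is not $I_l$, and it contains a variable that belongs to no earlier set.

For $e\in\{-1,1\}^q$, let $S_e$ have the following density with respect to $U$:

$$
\tfrac12\prod_j(1+e_jf_j)+\tfrac12\prod_j(1-e_jf_j).
$$

By the orthogonality, $S_e$ is a distribution with the same tables as $U$. Under $S_e$, the function $\sum_je_jf_j$ takes only the values $\pm q$ and has mean zero. For an $\eta$-universal origin on $K$, let $W$ be the member with mean $\hat h(U)$. Then (10) gives $\eta q^2\le\mathrm{Var}_W\sum_je_jf_j$. Averaging over $e$ and using $|f_j|\le1$ on $K$, we get $\eta q^2\le q$. Lemma 2 gives $\eta^*=1/q$.

Now let the class be non-decomposable. Join two variables when they occur in a common $I_j$. There are two cases.

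Suppose that some complete set of variables lies in no $I_j$. Take a minimal one, of size $d\ge3$. Restrict its variables to two values each and fix all other variables.

Otherwise the $I_j$ are the maximal cliques, and the graph has a chordless cycle $1,\dots,r$ with $r\ge4$. Restrict these variables to two values, labelled $0$ and $1$, and fix all others. Impose also $x_3=\dots=x_r$, and put $d=3$.

In both cases the restriction is the zero set of a nonnegative affine function, so it defines a face $F$. The points and affine functions on $F$ are those of Section 7.2, so $\mathcal X\cap F$ is not face-spanning in $F$. When $F$ is proper, every section of $\mathcal X\cap F$ is a section of $\mathcal X$, as one sees by adding a large multiple of $s_F$ to $\ell$. Hence $\mathcal X$ is not face-spanning.

Every origin on $\mathcal X$ has full support, because all sample points are vertices. Theorem 2 and Lemma 2 complete the proof. ∎

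The case $q=2$ shows that the bound $1/2$ in Theorem 4 is attained.

### 7.4 The First Two Moments

Let $h(x)=(x,x^2)$ for $x\in[0,1]$. Then $K$ is not a polytope, and no positive discount serves all models. On the grid $\{0,1/N,\dots,1\}$, $N\ge2$, a positive discount exists. However, two extreme points are within $\sqrt2/N$ of each other, while $K$ contains a disc of radius independent of $N$. By (16), $\eta^*$ is at most a constant times $1/N$. The obstruction is therefore felt on fine grids too.

## 8 Concluding Remarks

Whether a conservative global approximation is available for all models is decided by the statistic, before the model is specified. For a statistic with compact range and origins on its convex hull, the hull must be a polytope, and this is also enough. The origin can then be fixed once, and the resulting estimator retains a constant fraction of the best bound based on means. The sample space itself may be the wrong place for the origin, as every non-decomposable system of marginal tables shows.

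The exact value of $\eta^*$ has been found here only for simplices and decomposable tables. The construction in Lemma 4 proves existence. It can use very many points, and we have not derived a practical lower bound on its discount. Finding small face-spanning supports with good constants remains open, as does the necessity of the logarithm in Theorem 3 when $\beta>0$.

## References

[1] R. Kulhavý, "Recursive nonlinear estimation through global approximation of model", in *Proceedings of the 3rd European Control Conference*, Rome, Italy, 1995.

[2] W. Hoeffding, "Probability inequalities for sums of bounded random variables", *J. Amer. Statist. Assoc.*, **58** (1963), pp. 13–30.

[3] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson, "Fast rates in statistical and online learning", *J. Mach. Learn. Res.*, **16** (2015), pp. 1793–1861.

[4] R. de Heide, A. Kirichenko, P. Grünwald, and N. Mehta, "Safe-Bayesian generalized linear regression", in *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*, 2020.

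[5] P. Grünwald, T. Lardy, Y. Hao, S. K. Bar-Lev, and M. de Jong, "Optimal e-values for exponential families: the simple case", arXiv:2404.19465, 2024.

[6] F. Matúš, "On limiting towards the boundaries of exponential families", *Kybernetika*, **51** (2015), pp. 725–738.

[7] D. Straszak and N. K. Vishnoi, "Maximum entropy distributions: bit complexity and stability", in *Proceedings of the 32nd Conference on Learning Theory*, 2019.

[8] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*, Wiley, 1978.

[9] I. Waudby-Smith and A. Ramdas, "Confidence sequences for sampling without replacement", in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[10] A. J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards*, **49** (1952), pp. 263–265.

[11] G. Ewald and G. C. Shephard, "Stellar subdivisions of boundary complexes of convex polytopes", *Math. Ann.*, **210** (1974), pp. 7–16.

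[12] S. L. Lauritzen, *Graphical Models*, Oxford University Press, 1996.
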